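\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wg}{\widehat g}
\newcommand{\sign}{\operatorname{sign}}

\title{The price of monotone reweighting in smoothing splines instrumental regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyhum, Lapenta and Lavergne make their smoothing splines instrumental regression monotone by reweighting the responses. They show that its rates are preserved when the true slope is bounded away from zero. We show that this fails for functions that are only nondecreasing. For bounded outcomes whose absolute mean given the instruments stays away from zero, reweighting multiplies the error by at most a constant times $\lambda^{-1/2}$, where $\lambda$ is the penalty. With the Laplace kernel, this exponent is sharp for penalties $n^{-\alpha}$, $\alpha<1/2$, that are no smaller than the rate-balancing one. At such penalties, a rate $n^{-1/3}$ can become nearly $n^{-1/6}$, and a consistent estimator can become divergent. We then consider the Gaussian kernel, bounded nonnegative outcomes, and a family of exogenous or mildly ill-posed designs on $[0,1]$. If the true function is zero exactly up to a threshold $c<1/2$, the monotone estimator is zero in the limit exactly up to $2c$. If $c>1/2$, it is eventually identically zero. This holds for every vanishing penalty $\lambda\ge1/n$.
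\end{abstract}

\section{Introduction}

We study the model
\begin{equation}\label{model}
Y=g_0(Z)+\varepsilon,\qquad E[\varepsilon|W]=0,
\end{equation}
with a continuous and possibly endogenous regressor $Z\in[0,1]$, instruments $W\in\R^p$, and a structural function $g_0$ known to be nondecreasing. Engel curves are a standard example.

Beyhum, Lapenta and Lavergne (2023), hereafter BLL, estimate $g_0$ by adding a roughness penalty to the integrated conditional moment criterion of Bierens (1982). This gives a cubic spline $\wg$ that is linear in the responses and has a single tuning parameter $\lambda$. Under a source condition of order $\gamma\le2$, they bound the uniform error of $\wg$ and $\wg'$ by $(n\lambda)^{-1/2}+\lambda^{\gamma/2}$. To impose monotonicity, they replace each $Y_i$ by $w_iY_i$, with weights as close to one as a monotone fit allows. The resulting estimator $\wg^*$ has the same rates if $g_0'\ge\eta>0$, because all weights then equal one with probability approaching one.

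That result covers only the case where the constraint is asymptotically idle. One would like to extend it to every nondecreasing $g_0$, especially since Chetverikov and Wilhelm (2017) find, for a constrained series estimator, that monotonicity helps most when $g_0$ is nearly flat. We show that the extension is false, and we determine how it fails.

First, reweighting can cost one full order of the source condition. If $Y$ is bounded and $E[|Y|\,|W]$ is bounded away from zero, the error of $\wg^*$ is at most of order $(\lambda\sqrt n)^{-1}+\lambda^{(\gamma-1)/2}$. For the Laplace kernel, which BLL use in practice, we construct models where the exponent $(\gamma-1)/2$ is attained up to an arbitrarily small loss. The construction covers $\lambda=n^{-\alpha}$ with $\alpha<1/2$ and $\alpha\le1/(1+\gamma)$. When $\gamma<1$, imposing a true restriction thus turns an estimator that converges at a polynomial rate into one that diverges at a polynomial rate.

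Second, zeros in the outcome cause a different failure. Suppose that $0\le Y\le1$ and that $g_0$ vanishes exactly on $[0,c]$, as for the budget share of a good that poor households do not buy. Take the Gaussian kernel, and let $Z$ and $W$ be the smallest and the largest of a fixed number of independent uniform variables. For $c<1/2$ and any vanishing penalty $\lambda\ge1/n$, we show that $\wg^*$ tends to zero on $[0,2c)$ and stays away from zero at each point beyond $2c$. In other words, \emph{the estimated threshold is twice the true one}. If $c>1/2$, the estimator is eventually the zero function. When $Z=W$, we also find the limit of $\wg^*$ explicitly.

The reweighting method is due to Hall and Huang (2001), whose asymptotic theory concerns kernel regression with a slope that is positive or vanishes at an isolated point. Blundell, Horowitz and Parey (2012) and Du, Parmeter and Racine (2013) use it for other shape restrictions. Estimators related to that of BLL are studied by Zhang et al.\ (2023), Florens and Lapenta (2022), and Girard and Lapenta (2026). We know of no earlier analysis of $\wg^*$ without a lower bound on the slope. The doubling is akin to a theorem of Lorentz (1977), by which a bounded polynomial with a zero of high order is small on a whole interval. Our proof uses tools from weighted potential theory, see Saff and Totik (1997). In particular, averaging a potential against arcsine laws comes from Mhaskar and Saff (1985), upper constraints on zero distributions from Rakhmanov (1996), and mixtures of arcsine laws from Buyarov and Rakhmanov (1999).

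Section \ref{s:est} defines the estimators. Section \ref{s:rates} gives the upper and lower bounds on rates, and Section \ref{s:zero} the doubling theorem. Section \ref{s:end} concludes. The proofs are in the appendices.

\section{The estimators}\label{s:est}

\subsection{General formulation}

Let $\G$ be the Sobolev space of functions on $[0,1]$ with a square integrable second derivative, with
\[
\|g\|_\G^2=g(0)^2+g'(0)^2+\|g''\|_2^2 .
\]
Up to a constant, this norm dominates $\|g\|_{C^1}=\|g\|_\infty+\|g'\|_\infty$.

Let $\mu$ be a symmetric probability measure with support $\R^p$. We call its Fourier transform $\omega$ the kernel. For $p=1$ and $\theta>0$, the choices listed by BLL include the Laplace kernel $e^{-\theta|x|}$ and the Gaussian kernel $e^{-\theta x^2/2}$. We identify a finite signed measure $\nu$ on $\R^p$ with its Fourier transform in $L^2_\mu$, so that
\[
\|\nu\|_\mu^2=\iint\omega(x-y)\,d\nu(x)\,d\nu(y)\le\|\nu\|_{TV}^2 .
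\]
Given an i.i.d.\ sample $(Y_i,Z_i,W_i)$, $i=1,\dots,n$, from (\ref{model}), and $v\in\R^n$, put
\[
A_ng=\frac1n\sum_{i=1}^n g(Z_i)\delta_{W_i},\qquad Ag=E[g(Z)\delta_W],\qquad
\nu_v=\frac1n\sum_{i=1}^n v_iY_i\delta_{W_i}.
\]
Define the linear map
\begin{equation}\label{Sn}
S_n\nu=\arg\min_{g\in\G}\ \|\nu-A_ng\|_\mu^2+\lambda\|g''\|_2^2,
\end{equation}
and write $\wg_v=S_n\nu_v$. The unconstrained estimator of BLL is $\wg=\wg_{\1}$, where $\1=(1,\dots,1)$.

\subsection{Estimation under monotonicity}

We call $w\in\R^n$ \emph{feasible} if
\[
\frac1n\sum_{i=1}^nw_i=1,\qquad w_i\ge0\quad\text{and}\quad \wg_w'(Z_i)\ge0\quad\text{for all } i .
\]
The monotone estimator of BLL is $\wg^*=\wg_{w^*}$, where $w^*$ maximizes $\sum_i\sqrt{w_i}$ over feasible weights.\footnote{BLL work with $p_i=w_i/n$ and print $p_iY_i$ for the reweighted response. We restore the factor $n$, without which uniform weights would not return $\wg$.} The maximizer exists and is unique as soon as some $w$ is feasible.

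\section{Asymptotic analysis}\label{s:rates}

The first two assumptions are those of BLL.

\begin{assumption}\label{a:basic}
$E[Y^2]<\infty$, $Z$ has a bounded density, $W$ has a continuous component, $g_0\in\G$, and $g\mapsto E[g(Z)|W]$ is injective on $\G$.
\end{assumption}

Let $\mathcal H=\{h\in\G:h(0)=h'(0)=0\}$, and let $h_0$ be the orthogonal projection of $g_0$ on $\mathcal H$. For $h\in\mathcal H$, let $Th$ be the component of $Ah$ orthogonal to the image under $A$ of the affine functions. Denote by $\sigma_j$ and $\varphi_j\in\mathcal H$ the singular values and functions of $T$.

\begin{assumption}\label{a:source}
For some $\gamma\in(0,2]$, $\sum_j\sigma_j^{-2\gamma}\langle h_0,\varphi_j\rangle_\G^2<\infty$.
\end{assumption}

BLL prove the following in the theorem of their Section 3 and Steps 3--5 of its proof. Under Assumption \ref{a:basic}, if $\lambda\to0$ and $n\lambda\to\infty$, then
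\begin{equation}\label{bll}
\|\wg-g_0\|_{C^1}=O_p\Big(\frac1{\sqrt{n\lambda}}+B_\lambda\Big),\qquad
B_\lambda^2=\sum_j\frac{\lambda^2\langle h_0,\varphi_j\rangle_\G^2}{(\sigma_j^2+\lambda)^2}\to0 .
\end{equation}
Under Assumption \ref{a:source}, $B_\lambda=O(\lambda^{\gamma/2})$. We replace their lower bound on $g_0'$ by a condition that gives the weights something to act on at every value of the instruments.

\begin{assumption}\label{a:mono}
$g_0$ is nondecreasing, $Y$ is bounded, and $E[|Y|\,|W]$ is bounded away from zero.
\end{assumption}

\begin{theorem}\label{t:upper}
Let Assumptions \ref{a:basic} and \ref{a:mono} hold, $\lambda\to0$ and $n\lambda\to\infty$. There is a constant $C$ such that, with probability approaching one, feasible weights exist and
\[
\|\wg^*-g_0\|_{C^1}\le C\lambda^{-1/2}\|\wg-g_0\|_{C^1}.
\]
If Assumption \ref{a:source} also holds, then
\[
\|\wg^*-g_0\|_{C^1}=O_p\Big(\frac1{\lambda\sqrt n}+\lambda^{\frac{\gamma-1}2}\Big),
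\]
and the left-hand side is $o_p(1)$ whenever $\gamma\ge1$ and $n\lambda^2\to\infty$.
\end{theorem}

The factor $\lambda^{-1/2}$ cannot be replaced by a smaller power of $1/\lambda$, even if we only measure the $L^1$ error of the function itself.

\begin{theorem}\label{t:lower}
Let $p=1$, let $\omega$ be a Laplace kernel, and fix $\gamma\in(0,2]$ and $\delta\in(0,1)$. There is a distribution of $(Y,Z,W)$ that satisfies Assumptions \ref{a:basic}--\ref{a:mono} with this $\gamma$, and for which
\[
\Pr\Big(\int_0^1|\wg^*(z)-g_0(z)|\,dz\ \ge\ \lambda^{\frac{\gamma-1}2+\delta}\Big)\to1
\]
whenever $\lambda=n^{-\alpha}$ with $0<\alpha<1/2$ and $\alpha\le1/(1+\gamma)$. Under this distribution, $Y\ge1$, $g_0$ is infinitely differentiable, and $(Z,W)$ has a positive continuous density on $[0,1]^2$.
\end{theorem}

For $\gamma>1$, the theorem covers the penalty $\lambda=n^{-1/(1+\gamma)}$ that balances the two terms in the bound of BLL. With $\gamma=2$ and that penalty, $\wg$ converges at rate $n^{-1/3}$, while no exponent better than that of $n^{-1/6}$ can be guaranteed for $\wg^*$. For $\gamma<1$ and $\delta<(1-\gamma)/2$, the error of $\wg^*$ tends to infinity for every $\alpha\in(0,1/2)$. For these penalties, the assumptions therefore ensure consistency if and only if $\gamma\ge1$.

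The mechanism is as follows. Regularization bias gives $\wg$ a negative slope of order $\lambda^{\gamma/2}$ where $g_0$ is flat. Adding a small linear function would remove it. But the method looks for the smallest change in the data, not in the estimate. In the example, the cheapest correction adds a large increasing function that the instruments barely detect.

\section{Outcomes that vanish below a threshold}\label{s:zero}

We now drop the lower bound on $E[|Y|\,|W]$.

\begin{assumption}\label{a:zero}
(a) $\omega$ is a Gaussian kernel. (b) For some integer $a\ge0$, $Z$ and $W$ are the minimum and the maximum of $a+1$ independent uniform variables on $[0,1]$. (c) For some $c\in(0,1)$, the function $g_0\in\G$ is nondecreasing, zero on $[0,c]$ and positive on $(c,1]$. (d) $0\le Y\le1$.
\end{assumption}

The case $a=0$ is ordinary regression. For $a=1$, expenditure $Z$ is a uniform fraction of earnings $W$. In general, $A$ is a multiple of $a$-fold integration, so the problem is at most mildly ill-posed. For instance, if $g_0\le1$, $Y$ may be binary with $E[Y|Z,W]=E[g_0(Z)|W]$, which makes $Z$ endogenous when $a\ge1$. Assumption \ref{a:basic} holds, so $\wg$ and $\wg'$ are uniformly consistent under the conditions of (\ref{bll}). Since $Y=0$ when $W\le c$, feasible weights exist for large $n$: one can put all the weight on zero responses.

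\begin{theorem}\label{t:double}
Let Assumption \ref{a:zero} hold. Let $\lambda$, which may depend on the data, satisfy $\lambda\ge1/n$ and $\lambda\to0$ almost surely. Then the following statements hold almost surely.
\begin{enumerate}
\item[(a)] If $c>1/2$, then for all large $n$ every feasible $w$ has $w_iY_i=0$ for all $i$. In particular, $\wg^*$ is identically zero.
\item[(b)] If $c\le1/2$, then for every $b\in(0,2c)$,
\[
\sup_{w\ \mathrm{feasible}}\ \sup_{z\in[0,b]}|\wg_w(z)|\to0 .
\]
\item[(c)] If $c<1/2$, then $\liminf_n\wg^*(z)>0$ for every $z\in(2c,1]$.
\item[(d)] If $c<1/2$ and $a=0$, then for every $z\in(2c,1)$,
\[
\wg^*(z)\to\frac{g_0(z)}{1-\Pr(Y>0,\,Z<2c)} .
\]
\end{enumerate}
\end{theorem}

For example, let $Z=W$, $c=1/4$, and $Y>0$ whenever $Z>c$. Then $\wg^*$ converges to zero on $[0,1/2)$ and to $\frac43g_0$ on $(1/2,1)$. The limit has a jump, however smooth $g_0$ is. Parts (a) and (b) concern all feasible weights, so that no other measure of distance between weights can restore consistency. Nor can cross-validation over the range of penalties considered in Section 4 of BLL.

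The proof shows that the spline behaves like a polynomial of degree $D\sim\log(1/\lambda)/\log\log(1/\lambda)$ that matches about $D$ moments of the reweighted data. No weight can alter a zero response. An unconstrained polynomial accommodates these zeros by oscillating on $[0,c]$. A monotone one cannot oscillate and has to be very small there. It then needs room to grow, and the room it needs is exactly $[c,2c]$.

\section{Concluding remarks}\label{s:end}

Both failures come from the way monotonicity is imposed. The estimator $z\mapsto\wg(0)+\int_0^z\max(\wg',0)$ is monotone and retains (\ref{bll}) for every nondecreasing $g_0$, because $|\max(\wg',0)-g_0'|\le|\wg'-g_0'|$. Rearrangement offers a similar guarantee for the function itself, see Chernozhukov, Fern\'andez-Val and Galichon (2009).

Theorem \ref{t:lower} is a worst-case result and says nothing about penalties below its stated range. Theorem \ref{t:double} is proved for the Gaussian kernel only. Since $D$ grows very slowly, it does not tell how large the distortion is in samples of a few hundred observations.

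\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beyhum, J., Lapenta, E., and Lavergne, P. (2023). One-step smoothing splines instrumental regression. arXiv:2307.14867.

Bierens, H. J. (1982). Consistent model specification tests. \emph{Journal of Econometrics}, 20, 105--134.

Blundell, R., Horowitz, J. L., and Parey, M. (2012). Measuring the price responsiveness of gasoline demand: Economic shape restrictions and nonparametric demand estimation. \emph{Quantitative Economics}, 3, 29--51.

Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

Buyarov, V. S. and Rakhmanov, E. A. (1999). Families of equilibrium measures in an external field on the real axis. \emph{Sbornik: Mathematics}, 190, 791--802.

Chernozhukov, V., Fern\'andez-Val, I., and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. \emph{Biometrika}, 96, 559--575.

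Chetverikov, D. and Wilhelm, D. (2017). Nonparametric instrumental variable estimation under monotonicity. \emph{Econometrica}, 85, 1303--1320.

Du, P., Parmeter, C. F., and Racine, J. S. (2013). Nonparametric kernel regression with multiple predictors and multiple shape constraints. \emph{Statistica Sinica}, 23, 1347--1371.

Florens, J.-P. and Lapenta, E. (2022). Partly linear instrumental variables regressions without smoothing on the instruments. arXiv:2212.11012.

Girard, L. and Lapenta, E. (2026). Average marginal effects in one-step partially linear instrumental regressions. arXiv:2604.11393.

Hall, P. and Huang, L.-S. (2001). Nonparametric kernel regression subject to monotonicity constraints. \emph{Annals of Statistics}, 29, 624--647.

Lorentz, G. G. (1977). Approximation by incomplete polynomials (problems and results). In \emph{Pad\'e and Rational Approximation}, 289--302. Academic Press.

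Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? \emph{Constructive Approximation}, 1, 71--91.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sbornik: Mathematics}, 187, 1213--1228.

Saff, E. B. and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

Zhang, R., Imaizumi, M., Sch\"olkopf, B., and Muandet, K. (2023). Instrumental variable regression via kernel maximum moment loss. \emph{Journal of Causal Inference}, 11. arXiv:2010.07684.

\endgroup

\appendix

\section{Proofs of Theorems \ref{t:upper} and \ref{t:lower}}

We begin with three bounds used in both proofs. In this appendix, inequalities between random quantities hold with probability approaching one, and $L^2_\mu$ is viewed as a real Hilbert space.

The operator $A_n:\G\to L^2_\mu$ is an average of i.i.d.\ operators of rank one and bounded norm, so $\|A_n-A\|=O_p(n^{-1/2})$. As $A$ is injective on the affine functions,
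\[
\|g\|_\G^2\le C\big(\|Ag\|_\mu^2+\|g''\|_2^2\big),
\]
and the same holds for $A_n$. Let $L$ be the orthogonal projection on $\mathcal H$ and $R_n=(A_n^*A_n+\lambda L)^{-1}$, so that $S_n=R_nA_n^*$. Define $R$ and $S$ in the same way from $A$. For $g=S_n\nu$ we have $\|A_ng\|_\mu^2+\lambda\|g''\|_2^2=\langle\nu,A_ng\rangle_\mu\le\|\nu\|_\mu^2$, and likewise for $S$. Hence
\begin{equation}\label{op}
\|R_n\|\le C\lambda^{-1},\qquad\|S_n\|+\|S\|\le C\lambda^{-1/2},\qquad\|\mathrm{Id}-AS\|\le1 .
\end{equation}
The identity $S_n-S=R_n(A_n-A)^*(\mathrm{Id}-AS)-S_n(A_n-A)S$ then gives
\begin{equation}\label{op2}
\|S_n-S\|=O_p\big(\lambda^{-1}n^{-1/2}\big).
\end{equation}

Next, suppose that $|\xi_i|\le K$, $0\le t\le1/(2K)$, and $\wg'+t\wg_\xi'\ge0$ on $[0,1]$. Let $\bar\xi$ be the mean of the $\xi_i$. Then $w_i=(1+t\xi_i)/(1+t\bar\xi)$ is feasible and $|w_i-1|\le4Kt$. The weights $w^*$ minimize $d(w)^2=n^{-1}\sum(\sqrt{w_i}-1)^2$ over feasible weights. By the Cauchy--Schwarz inequality, $n^{-1}\sum|w_i^*-1|\le2d(w^*)$. Therefore
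\begin{equation}\label{tilt}
\|\nu_{w^*}-\nu_{\1}\|_{TV}\le8Kt\max_i|Y_i| .
\end{equation}

\medskip\noindent\textbf{Proof of Theorem \ref{t:upper}:}
The variable $\xi=\sign(Y)E[Z|W]/E[|Y|\,|W]$ is bounded, and $E[\xi Y-Z|W]=0$. By (\ref{bll}) for the outcome $\xi Y$, $\wg_\xi'$ converges uniformly to one in probability. Since $g_0'\ge0$, (\ref{tilt}) applies with $t=2\|\wg'-g_0'\|_\infty=o_p(1)$. As $\wg^*-\wg=S_n(\nu_{w^*}-\nu_{\1})$, the first claim follows from (\ref{op}), and the second from (\ref{bll}). If $\gamma\ge1$, dominated convergence gives
\[
\frac{B_\lambda^2}\lambda=\sum_j\frac{\lambda\sigma_j^2}{(\sigma_j^2+\lambda)^2}\,\frac{\langle h_0,\varphi_j\rangle_\G^2}{\sigma_j^2}\to0,
\]
which proves the last claim.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{t:lower}:}
Step 1 builds the design, and Step 2 computes $S$ and defines $Y$. Step 3 shows that $\wg$ violates monotonicity. Step 4 exhibits a very cheap correction. Step 5 shows that any correction this cheap moves the estimate far away.

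\medskip\noindent\textbf{Step 1.}
The integral operator of $e^{-\theta|x-y|}$ on $L^2[0,1]$ is $2\theta$ times the inverse of $\psi\mapsto\theta^2\psi-\psi''$ with boundary conditions $\psi'(0)=\theta\psi(0)$ and $\psi'(1)=-\theta\psi(1)$. Its orthonormal eigenfunctions and its eigenvalues are thus
\[
\psi_j(x)\propto\cos\big(t_jx-\arctan(\theta/t_j)\big),\qquad\kappa_j=\frac{2\theta}{\theta^2+t_j^2},\qquad j\ge0,
\]
where $t_j>0$ solves $t_j=j\pi+2\arctan(\theta/t_j)$. The $\psi_j$ are uniformly bounded, $\psi_0>0$ on $[0,1]$, and $\kappa_j\asymp(1+j)^{-2}$.

For $k\ge1$, place two smooth bumps $b_k,d_k\ge0$ with disjoint compact supports in $(\frac k{k+1},\frac{k+1}{k+2})$. By rescaling a fixed bump, we can arrange that $\|b_k'\|_2=\|d_k'\|_2=1$ and that their derivatives of order $m$ are $O(k^{2m-1})$. Let $\rho$ be a smooth probability density with compact support in $(0,1/2)$. Define
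\[
y_k(g)=\int b_k'g'',\qquad x_k(g)=\int d_k'g'',\qquad\beta(g)=\int\rho g' .
\]
Take a countable subset of $C_c^\infty(0,1)$ that is dense in $L^2$. From each element, subtract its projections on the finitely many $b_k',d_k'$ that meet its support. This gives functions $e_k\in C_c^\infty(0,1)$ whose span is dense in the orthogonal complement of the orthonormal family $\{b_k',d_k'\}$. Scale them so that $\|e_k''\|_\infty\le2^{-k}$. With $\eta_k=2^{-(1-\delta)k}$, set
\begin{gather*}
m_0(g)=\int g,\qquad m_1=\beta-\sum_k\eta_ky_k-\sum_kk^{-7}x_k,\\
m_{4k-1}=2^{-k}y_k,\qquad m_{4k+1}(g)=\int e_kg'',\qquad m_{2^k}=k^{-7}x_k\qquad(k\ge1),
\end{gather*}
and $m_j=0$ for the other indices. For $j\ge1$, integration by parts gives $m_j(g)=\int f_jg$, where $f_j$ is continuous, $\int f_j=0$, and $\sum_{j\ge1}\|f_j\|_\infty<\infty$. For $\epsilon_0=1/\int\psi_0$ and a small $\epsilon>0$,
\[
f(z,x)=\epsilon_0\psi_0(x)+\epsilon\sum_{j\ge1}f_j(z)\psi_j(x)
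\]
is a positive continuous density. We take it as the density of $(Z,W)$. If $E[g(Z)|W]=0$, all $m_j(g)$ vanish, so that $g''=0$ and then $g=0$. Completeness therefore holds.

\medskip\noindent\textbf{Step 2.}
For a signed measure $\nu$ on $[0,1]$, write $\nu[j]=\int\psi_j\,d\nu$. By Mercer's theorem,
\[
\|\nu-Ag\|_\mu^2=\kappa_0\big(\nu[0]-\epsilon_0m_0(g)\big)^2+\sum_{j\ge1}\kappa_j\big(\nu[j]-\epsilon m_j(g)\big)^2 .
\]
Adding an affine function to $g$ changes $(m_0,m_1)$ arbitrarily, and changes neither the other $m_j$ nor the penalty. So $S\nu$ makes the terms $j=0,1$ vanish. The remaining problem separates into the coordinates $y_k$, the coordinates $x_k$, and the component of $g''$ orthogonal to $\{b_k',d_k'\}$. That component is zero when all $\nu[4k+1]$ are zero. Put
\[
r_k=\epsilon2^{-k}\kappa_{4k-1}^{1/2}\asymp k^{-1}2^{-k},\qquad s_k=\epsilon k^{-7}\kappa_{2^k}^{1/2}\asymp k^{-7}2^{-k}.
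\]
We obtain
\begin{gather}
y_k(S\nu)=\frac{r_k^2}{r_k^2+\lambda}\,\frac{2^k\nu[4k-1]}\epsilon,\qquad
x_k(S\nu)=\frac{s_k^2}{s_k^2+\lambda}\,\frac{k^7\nu[2^k]}\epsilon,\label{coord}\\
\beta(S\nu)=\frac{\nu[1]}\epsilon+\frac1\epsilon\sum_k\frac{s_k^2}{s_k^2+\lambda}\nu[2^k]+\sum_k\eta_ky_k(S\nu).\label{beta}
\end{gather}
Also $\|Th\|_\mu^2=\epsilon^2\sum_{j\ge2}\kappa_jm_j(h)^2$, so $\int_0^zd_k$ is a singular function of $T$ with singular value $s_k$. Let
\[
g_0(z)=2+\sum_kk^{-1}s_k^\gamma\int_0^zd_k,\qquad Y=g_0(Z)+Z-E[Z|W].
\]
Then $g_0$ is infinitely differentiable, $\beta(g_0)=0$, $Y\ge1$, and Assumptions \ref{a:basic}--\ref{a:mono} hold. The conditions on $\alpha$ imply that $\lambda\sqrt n$ is a positive power of $n$ and that $n^{-1/2}\le\lambda^{(1+\gamma)/2}$. In particular, by (\ref{bll}),
\begin{equation}\label{unc}
\|\wg-g_0\|_{C^1}=O_p(\lambda^{\gamma/2}).
\end{equation}

\medskip\noindent\textbf{Step 3.}
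Let $u=g_0-SAg_0=\lambda RLg_0$. By Step 2, $m_0(u)=m_1(u)=0$ and
\[
u''=\sum_k\frac{\lambda s_k^\gamma}{k(s_k^2+\lambda)}\,d_k' .
\]
Thus $\|u\|_\G\le C\|u''\|_2\le C\lambda^{\gamma/2}$. Keeping one term with $2^{-k}\asymp\sqrt\lambda$ in the next sum gives
\[
\beta(u)=\sum_k\frac{\lambda s_k^\gamma}{k^8(s_k^2+\lambda)}\ge\lambda^{\gamma/2+o(1)} .
\]
With $\nu^\varepsilon=n^{-1}\sum\varepsilon_i\delta_{W_i}$, we have
\[
\wg-g_0=-u+S\nu^\varepsilon+(S_n-S)\nu^\varepsilon-R_n(A^*A-A_n^*A_n)u .
\]
Since $E|\nu^\varepsilon[j]|\le Cn^{-1/2}$, (\ref{coord}) and (\ref{beta}) give $\beta(S\nu^\varepsilon)=O_p(n^{-1/2}\lambda^{-\delta/2})$. By (\ref{op}) and (\ref{op2}), the last two terms have norms $O_p(1/(n\lambda))$ and $O_p(\lambda^{\gamma/2}/(\lambda\sqrt n))$. Each of these three bounds is smaller than $\lambda^{\gamma/2}$ by a power of $\lambda$. Hence
\begin{equation}\label{viol}
\beta(\wg)\le-\lambda^{\gamma/2+o(1)} .
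\end{equation}

\medskip\noindent\textbf{Step 4.}
Choose $k$ with $2^{-k}\asymp\sqrt\lambda$, and let $\xi=\psi_{4k-1}(W)/(Y\epsilon_0\psi_0(W))$, which is bounded uniformly in $n$. As $W$ has density $\epsilon_0\psi_0$, the measure $E\nu_\xi$ has density $\psi_{4k-1}$. By Step 2, $g=SE\nu_\xi$ satisfies
\[
g'=y_k(g)(b_k+\eta_k)\ge\eta_ky_k(g)=\lambda^{-\delta/2+o(1)}\quad\text{on }[0,1].
\]
Moreover $\|\nu_\xi-E\nu_\xi\|_\mu=O_p(n^{-1/2})$, so $\|\wg_\xi-g\|_\G=o_p(1)$ by (\ref{op}) and (\ref{op2}). Apply (\ref{tilt}) with $t=\|\wg'-g_0'\|_\infty/\min\wg_\xi'$, and use (\ref{unc}). For $\nu=\nu_{w^*}-\nu_{\1}$, this gives
\begin{equation}\label{cheap}
\|\nu\|_{TV}\le\lambda^{(\gamma+\delta)/2+o(1)} .
\end{equation}

\medskip\noindent\textbf{Step 5.}
The largest gap left by the $Z_i$ in $[0,1]$ is $O_p(\log n/n)$. On each gap, feasibility bounds the negative part of $(\wg^*)'$ by the integral of $|(\wg^*)''|$ over that gap. With (\ref{op}), we get
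\[
\beta(\wg^*)\ge-O_p(\lambda^{-1/2}\log n/n)=-o_p(\lambda^{3/2}).
\]
Let $h=S\nu$. By (\ref{op2}), $\|\wg^*-\wg-h\|_\G\le\|\nu\|_{TV}$. So (\ref{viol}) and (\ref{cheap}) yield $\beta(h)\ge\lambda^{\gamma/2+o(1)}$.

Now choose $K$ with $2^K\asymp\lambda^{-(1-\delta)/2}$. In the last sum of (\ref{beta}), use (\ref{coord}) for $k\le K$, and $|y_k(h)|=|\int b_k'''h|\le Ck^5\|h\|_1$ for $k>K$. This gives
\begin{align*}
\beta(h)&\le C\big(\log(1/\lambda)+2^{\delta K}\big)\|\nu\|_{TV}+C\|h\|_1\sum_{k>K}k^5\eta_k\\
&\le\lambda^{(\gamma+\delta^2)/2+o(1)}+\lambda^{(1-\delta)^2/2+o(1)}\|h\|_1 .
\end{align*}
It follows that $\|h\|_1\ge\lambda^{\gamma/2-(1-\delta)^2/2+o(1)}$. By (\ref{unc}) and (\ref{cheap}), $\|\wg^*-g_0-h\|_1=O_p(\lambda^{\gamma/2})$, which is of smaller order. Since $\gamma/2-(1-\delta)^2/2<(\gamma-1)/2+\delta$, the theorem follows.\hfill$\square$

\section{Proof of Theorem \ref{t:double}}

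We first set up notation, which is also used for the three lemmas of Appendix \ref{s:aux}. Let $Ig(x)=\int_0^xg$. For $a\ge1$, the density of $(Z,W)$ is $a(a+1)(x-z)^{a-1}$ on $0<z<x<1$. So for every $a\ge0$, the measure $Ag$ has density $(a+1)!\,I^ag$.

Let $E_n$ be the empirical mean, and let $\|\phi\|_{BV}$ be $\|\phi\|_\infty$ plus the total variation of $\phi$. Almost surely, for all large $n$ and all $\phi,\psi$ of bounded variation,
\begin{equation}\label{emp}
\begin{split}
|(E_n-E)\phi(Z)\psi(W)|&\le n^{-1/4}\|\phi\|_{BV}\|\psi\|_{BV},\\
|(E_n-E)Y\psi(W)|&\le n^{-1/4}\|\psi\|_{BV}.
\end{split}
\end{equation}
For indicators of half-lines, this follows from Hoeffding's inequality on a grid, monotonicity, and the Borel--Cantelli lemma. Integrating gives the general case. We fix a data sequence for which (\ref{emp}) holds, $1/n\le\lambda\to0$, $Y_i=0$ whenever $W_i\le c$, and the law of large numbers holds for the countably many events of Step 5. The rest of the argument is deterministic.

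Put
\[
\alpha_k=\frac{\theta^k}{\lambda\,k!},\qquad D=\max\{k:\alpha_k\ge1\},\qquad\ell=\Big\lceil\frac D{\sqrt{\log D}}\Big\rceil .
\]
Then $D\to\infty$ and $D\log D\sim\log(1/\lambda)\le\log n$. We call a sequence \emph{moderate} if it is $O(e^{CD})$ for some $C$, and \emph{negligible} if it is $O(e^{-CD})$ for every $C$. Every negative power of $n$ is negligible. For a signed measure on $[0,1]$, let
\[
\|\nu\|_{(N)}=\sup\Big\{\Big|\int q\,d\nu\Big|:\ q\text{ polynomial},\ \deg q\le N,\ \|q\|_\infty\le1\Big\}.
\]

We use three classical facts on polynomials $q,q_1,q_2$ of degree at most $N\ge2$, see Borwein and Erd\'elyi (1995, Chapter 5). Here $J\subset[0,1]$ is a fixed interval, $r$ is a fixed nonzero polynomial, and $C$ depends only on them.
\begin{enumerate}
\item[(P1)] $\max_J|q'|\le CN^2\max_J|q|$ (Markov's inequality). Hence $|q|\ge\frac12\max_J|q|$ on a subinterval of length at least $1/(CN^2)$, and $\max_J|q|\le N^C\int_J|qr|$.
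\item[(P2)] The coefficients of $q$ are bounded by $e^{CN}\max_J|q|$.
\item[(P3)] $\|q_1\|_\infty\|q_2\|_\infty\le e^{CN}\|q_1q_2\|_\infty$.
\end{enumerate}

Steps 1 and 2 prove (a) and (b). Step 3 constructs feasible weights, from which Steps 4 and 5 derive (c) and (d).

\medskip\noindent\textbf{Step 1.}
Take feasible weights $w$ with $\nu_w\ne0$ along any subsequence. Then $\nu=\nu_w/\|\nu_w\|_{TV}$ is a probability measure on $[c,1]$. Let $g=S_n\nu$. We have $\wg_w=\|\nu_w\|_{TV}\,g$ and $\|\nu_w\|_{TV}\le1$.

By Lemma \ref{l:poly}(a), $\|g\|_\G$ is moderate, and $\|g-P\|_\G$ is negligible for a polynomial $P$ of degree at most $D+3\ell$. An interval of length $d$ in $[0,1]$ contains $Z$ with probability at least $d^{a+1}$, so by (\ref{emp}) the gaps left by the $Z_i$ are negligible. Since $g'(Z_i)\ge0$, the negative part of $P'$ is uniformly negligible. After adding a negligible multiple of $z$, we may assume that $P$ is increasing on $[0,1]$. Let $G=(a+1)!\,I^aP$. By the same lemma, there is a negligible $\epsilon_n$ such that
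\begin{equation}\label{match}
\Big|\int qG-\int q\,d\nu\Big|\le\epsilon_n\|q\|_\infty\qquad\text{whenever }\deg q\le D-2\ell .
\end{equation}

We claim that $P(0)\to0$. Let $k_0=\lfloor D/2\rfloor$ and $k\in\{k_0,k_0+1\}$. Use (\ref{match}) with $q=(1-x)^{k-a-1}$, which is exponentially small on $[c,1]$, and integrate by parts. For some $\kappa>0$,
\[
P(0)+\int_0^1(1-z)^kP'=k\int_0^1(1-z)^{k-1}P=O(e^{-\kappa D}).
\]
Subtracting the two relations gives $\int z(1-z)^{k_0}P'=O(e^{-\kappa D})$. As $P'\ge0$, (P1) with $r(z)=z$ shows that $(1-z)^{k_0}P'\to0$ uniformly. The claim follows.

Thus $G\ge-o(1)$ uniformly and $\int G\to1$. By (P1), $1/2\le\|G\|_\infty\le D^C$.

\medskip\noindent\textbf{Step 2.}
The polynomial $P$ changes sign at most once on $[0,1]$, from negative to positive, and $I$ preserves this property. So there is $z_1\in[0,1)$ such that $V=(z-z_1)G\ge0$ on $[0,1]$. By (P1), $\|V\|_\infty=e^{o(D)}$.

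Let $z_2=\max(c,z_1)$. For any polynomial $Q$, the polynomial $q=(z-z_1)(z-z_2)Q^2$ is nonnegative on $[c,1]$. If $2\deg Q\le D-2\ell-2$, (\ref{match}) gives
\[
\int_0^1(z-c)VQ^2\ge\int_0^1(z-z_2)VQ^2=\int_0^1qG\ge-\epsilon_n\|Q\|_\infty^2 .
\]
Lemma \ref{l:obst} implies that $c\le1/2$. If $c>1/2$, there is thus no subsequence as in Step 1, which proves (a).

Now let $c\le1/2$ and $b<b'<b''<2c$. Suppose that $P(b)\ge\eta>0$ along a subsequence. Since $P$ is increasing and $P(0)\to0$, $G$ is bounded below by a positive constant on $[b',1]$. Then $z_1\le b'$, and $V$ is bounded below by a positive constant on $[b'',1]$. This contradicts Lemma \ref{l:obst}. Hence $P\to0$ uniformly on $[0,b]$. The feasible weights were arbitrary, so (b) follows.

We record some consequences for $\nu^*=\nu_{w^*}$. The estimator $\wg^*$ is uniformly within $o(1)$ of a nondecreasing function that vanishes at $0$. Moreover, $\nu^*-A\wg^*$ has bounded total variation, and each of its moments tends to zero. Hence
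\begin{equation}\label{weak}
\nu^*-A\wg^*\to0\quad\text{weakly}.
\end{equation}
On $[0,z]$, the density of $A\wg^*$ depends only on the values of $\wg^*$ on $[0,z]$. So, along any subsequence,
\begin{equation}\label{mass}
\limsup\wg^*(z)\le0\quad\Longrightarrow\quad\nu^*([0,b])\to0\ \text{ for all }b<z .
\end{equation}

\medskip\noindent\textbf{Step 3.}
From now on $c<1/2$. Call $v\in\R_+^n$ \emph{admissible} if $\wg_v'\ge0$ on $[0,1]$. Admissible vectors form a convex cone, and their entries at zero responses can be changed freely. A nonzero admissible vector divided by its mean is feasible.

Let $J$ be an open interval with closure in $(2c,1)$, and choose $c_1$ with $2c<2c_1<\inf J$. Take $f$ and $\widetilde f$ from Lemma \ref{l:build}, and now put $P=If$ and $\widetilde P=I\widetilde f$. The distribution function $\widetilde P$ vanishes on $[0,c_1]$. It tends uniformly to $0$ on the left of $J$ and to $1$ on its right. Define
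\[
\phi_J=I^a\widetilde P/I^ag_0\ \text{ on }[c_1,1],\qquad\phi_J=0\ \text{ on }[0,c_1).
\]
Since $I^ag_0$ is positive and continuously differentiable on $[c_1,1]$, we have $\phi_J\ge0$ and $\|\phi_J\|_{BV}=O(1)$.

Let $v_i=\phi_J(W_i)$. We have $E[\phi_J(W)Y\delta_W]=A\widetilde P$, so $\|\nu_v-A\widetilde P\|_{(D+2\ell)}$ is negligible by (\ref{emp}). By Lemma \ref{l:build}(c) and $a+1$ integrations by parts, $A\widetilde P$ and $AP$ have the same moments up to degree $D+2\ell$. Lemma \ref{l:poly}(b) then shows that $\|\wg_v-P\|_\G$ is negligible. Since $P'=f\ge e^{-CD}$, the vector $v$ is admissible for large $n$.

\medskip\noindent\textbf{Step 4.}
Given $z\in(2c,1]$, choose $J$ as above with $\sup J<z$, and a nondegenerate compact interval $K\subset(\sup J,z)$. Normalizing the vector of Step 3 gives feasible weights $w$ with $w_i\ge\eta>0$ whenever $W_i\in K$.

The derivative of $\sum\sqrt{w_i}$ at $w^*$ in the direction $w-w^*$ is nonpositive. Hence $w_i^*>0$ whenever $w_i>0$, and
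\[
\frac1n\sum_{i:\,w_i>0}\frac{w_i}{\sqrt{w_i^*}}\le\frac1n\sum_i\sqrt{w_i^*}\le1 .
\]
By H\"older's inequality and $0\le Y_i\le1$,
\[
\frac1n\sum_{i:\,W_i\in K}Y_i\le\frac1n\sum_{i:\,W_i\in K}(w_i^*Y_i)^{1/3}(w_i^*)^{-1/3}\le\nu^*(K)^{1/3}\eta^{-2/3}.
\]
The left-hand side has a positive limit. So $\liminf\nu^*(K)>0$, and (c) follows from (\ref{mass}).

\medskip\noindent\textbf{Step 5.}
Let $a=0$, $B=\{Y>0,Z<2c\}$, and $\tau=1-\Pr(B)$. We write $i\in B$ when observation $i$ lies in $B$.

On $[2c,1]$, $g_0$ is bounded away from zero and is an $L^1$ limit of finite positive combinations of indicators $\1_{[z_j,1]}$ with $z_j\in(2c,1)$. Replace each indicator by $\phi_{J_j}$, where $J_j$ is a short interval around $z_j$. For any $\eta>0$, this gives $\phi$ with $\|\phi\|_{BV}=O(1)$ and $\limsup\|\phi-\1_{[2c,1]}\|_1\le\eta$. Set $v_i=\phi(Z_i)$ if $Y_i>0$, and $v_i=1$ otherwise. This vector is admissible, and by (\ref{emp}),
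\[
\limsup\frac1n\sum_i|v_i-\1(i\notin B)|\le\eta .
\]
Normalizing $v$ and letting $\eta\to0$, we find
\begin{equation}\label{aff}
\liminf\frac1n\sum_i\sqrt{w_i^*}\ge\sqrt\tau .
\end{equation}

Next let $B_k=\{Y\ge1/k,\ Z\le2c-1/k\}$. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_{i\in B}\sqrt{w_i^*}\le\big(k\,\nu^*([0,2c-1/k])\big)^{1/2}+\big(E_n\1_{B\setminus B_k}\big)^{1/2}.
\]
The first term tends to zero by (b) and (\ref{mass}). Letting $n$ and then $k$ grow shows that the left-hand side tends to zero. With $w_i^0=\1(i\notin B)/\tau$, (\ref{aff}) now gives
\[
\frac1n\sum_i\Big(\sqrt{w_i^*}-\sqrt{w_i^0}\Big)^2=2+o(1)-\frac2{n\sqrt\tau}\sum_{i\notin B}\sqrt{w_i^*}\to0 .
\]
Hence $n^{-1}\sum|w_i^*-w_i^0|\to0$, and $\nu^*$ converges weakly to the measure with density $g_0\1_{[2c,1]}/\tau$. By (\ref{weak}), so does the measure with density $\wg^*$. For nondecreasing densities, this implies convergence at every interior continuity point of the limit, which proves (d).\hfill$\square$

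\section{Auxiliary lemmas}\label{s:aux}

\begin{lemma}\label{l:poly}
Let $\nu$ be a sequence of signed measures on $[0,1]$ with moderate total variation, and let $g=S_n\nu$.
\begin{enumerate}
\item[(a)] $\|g\|_\G$ is moderate, $\|\nu-Ag\|_{(D-2\ell)}$ is negligible, and $\|g-P\|_\G$ is negligible for some polynomial $P$ of degree at most $D+3\ell$.
\item[(b)] Let $P$ be a polynomial of degree at most $D-2\ell$ such that $\|P\|_\infty\le1$ and $P''$ is divisible by $z^2(1-z)^{a+2}$. If $\|\nu-AP\|_{(D+2\ell)}$ is negligible, then so is $\|g-P\|_\G$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:poly}:}
Let $M_k(\nu)=\int x^ke^{-\theta x^2/2}\,d\nu(x)$. Expanding $e^{\theta xy}$ in the kernel shows that $g$ minimizes
\[
\mathcal J(g)=\sum_{k\ge0}\alpha_kM_k(\nu-A_ng)^2+\|g''\|_2^2 .
\]
Since $\alpha_{k+1}/\alpha_k=\theta/(k+1)$, we have $\sum_{k>D}\alpha_k\le2$ for large $n$. Since $\ell\log\ell/D\to\infty$, both $\sum_{k>D+\ell}\alpha_k$ and $\max_{k\le D-\ell}\alpha_k^{-1}$ are negligible. So is the error on $[0,1]$ of the Taylor polynomials of degree $\ell$ of $e^{\pm\theta x^2/2}$.

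For $N\le2D$, consider the matrix with entries
\[
M_k(Az^j)=\frac{(a+1)!\,j!}{(j+a)!}\int_0^1x^{k+j+a}e^{-\theta x^2/2}\,dx,\qquad0\le j,k\le N .
\]
It is a Gram matrix of monomials times a diagonal matrix. By (P1) and (P2), its inverse has moderate norm. By (\ref{emp}), this remains true with $A_n$ in place of $A$. So for any $v_0,\dots,v_N$ there is a polynomial $\phi$ such that
\begin{equation}\label{inv}
M_k(A_n\phi)=v_k\quad(k\le N),\qquad\|\phi\|_\G\le e^{CD}\max_k|v_k| .
\end{equation}
For $N=1$ the inverse is bounded, which gives, for all $h\in\G$,
\begin{equation}\label{coer}
\|h\|_\G\le C\big(|M_0(A_nh)|+|M_1(A_nh)|+\|h''\|_2\big).
\end{equation}

(a) Take $\phi$ from (\ref{inv}) with $N=D$ and $v_k=M_k(\nu)$. Then $\mathcal J(g)\le\mathcal J(\phi)$ is moderate. It follows that $M_k(\nu-A_ng)$ is negligible uniformly in $k\le D-\ell$, and by (\ref{coer}) that $\|g\|_\G$ is moderate. If $\deg q\le D-2\ell$ and $\|q\|_\infty\le1$, then $qe^{\theta x^2/2}$ is negligibly close to a polynomial of degree at most $D-\ell$ with moderate coefficients. So $\|\nu-A_ng\|_{(D-2\ell)}$ is negligible, and (\ref{emp}) allows us to replace $A_n$ by $A$.

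Let $u_k=\alpha_kM_k(\nu-A_ng)$. The first-order condition is
\begin{equation}\label{foc}
\int g''\phi''=\sum_ku_kM_k(A_n\phi)\qquad\text{for all }\phi\in\G .
\end{equation}
We have $\sum_{k>N}|u_k|\le(\mathcal J(g)\sum_{k>N}\alpha_k)^{1/2}$, which is moderate for $N=D$ and negligible for $N=D+\ell$. Inserting in (\ref{foc}) the function given by (\ref{inv}) with $N=D$ and $v_k=\sign u_k$ shows that $\sum_{k\le D}|u_k|$ is moderate as well. Taking $\phi(z)=\int_0^1(z-t)_+\phi''(t)\,dt$ in (\ref{foc}) gives
\[
g''(t)=\sum_ku_kE_n\big[(Z-t)_+W^ke^{-\theta W^2/2}\big].
\]
With an error that is negligible uniformly in $t$, we may replace $E_n$ by $E$, drop the terms $k>D+\ell$, and replace the exponential by its Taylor polynomial. For a polynomial $U$ of degree at most $D+2\ell$, what remains is
\[
E[(Z-t)_+U(W)]=\int_t^1(x-t)^{a+1}U(x)\,dx .
\]
This is a polynomial in $t$ of degree at most $D+2\ell+a+2$. Integrating twice gives $P$.

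(b) The hypothesis and (\ref{emp}) show that $M_k(\nu-A_nP)$ is negligible uniformly in $k\le D+\ell$. By (\ref{inv}), there is $\phi$ of negligible norm with $M_k(\nu-A_n(P+\phi))=0$ for these $k$. Hence $\|g''\|_2^2\le\mathcal J(P+\phi)\le\|P''\|_2^2+\epsilon_n$ with $\epsilon_n$ negligible. For $h=g-P$, this reads
\[
\|h''\|_2^2\le\epsilon_n-2\int P''h''=\epsilon_n-2(-1)^a\int P^{(a+4)}\,I^ah .
\]
The boundary terms vanish by the divisibility condition and because $I^jh(0)=0$ for $j\ge1$. Now $Ah=(\nu-AP)-(\nu-Ag)$, so $\|Ah\|_{(D-2\ell)}$ is negligible by (a). The last integral is therefore negligible, and so is $\|h''\|_2$. As $M_0(A_nh)$ and $M_1(A_nh)$ are negligible too, (\ref{coer}) concludes.\hfill$\square$

\medskip
For $0\le s<1$, let $\Lambda_s$ be the arcsine law on $[s,1]$, with density $1/(\pi\sqrt{(t-s)(1-t)})$. Its logarithmic potential is classical, see Saff and Totik (1997):
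\begin{equation}\label{green}
\int\log|z-t|\,d\Lambda_s(t)=\log\frac{1-s}4+\Gamma_s(z).
\end{equation}
Here $\Gamma_s$, the Green function of the complement of $[s,1]$, is continuous and nonnegative on $\mathbb C$ and vanishes on $[s,1]$. For real $z<s$, it equals $\operatorname{arccosh}\frac{1+s-2z}{1-s}$.

\begin{lemma}\label{l:obst}
Let $c\in(0,1)$ and $D\to\infty$. Let $V$ be a sequence of polynomials, nonnegative on $[0,1]$, with $\deg V\le D+o(D)$ and $\|V\|_\infty=e^{o(D)}$. Suppose that, for some $N=D/2+o(D)$ and a negligible $\epsilon_n$,
\begin{equation}\label{hyp}
\int_0^1(z-c)VQ^2\ge-\epsilon_n\|Q\|_\infty^2\qquad\text{whenever }\deg Q\le N .
\end{equation}
Then $c\le1/2$. If moreover $\min_{[b,1]}V\ge e^{-o(D)}$ for some $b\in(0,1)$, then $b\ge2c$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:obst}:}
Take a monic polynomial of degree $N$ that minimizes $\|\sqrt VQ\|_\infty$, and rescale it so that $\|VQ^2\|_\infty=1$. Then $\sqrt VQ$ takes the values $\pm1$ alternately at $N+1$ points. Otherwise, subtracting a small polynomial of lower degree with the same signs on the extremal set would reduce the norm. So $Q$ has $N$ simple zeros $t_j$, which interlace with these alternation points. By (P3), $\|Q\|_\infty$ is moderate.

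\emph{Spacing of the zeros.} With $z=\sin^2(\vartheta/2)$, the function $F=2VQ^2-1$ is a trigonometric polynomial in $\vartheta$ of degree $M\le2D+o(D)$, and $|F|\le1$. The Bernstein--Szeg\H{o} inequality states that $|F'|\le M\sqrt{1-F^2}$, see Borwein and Erd\'elyi (1995, Section 5.1). Between consecutive zeros of $Q$, $F$ goes from $-1$ to $1$ and back. These zeros are thus at least $2\pi/M$ apart in $\vartheta$. The law $\Lambda_0$ is uniform in $\vartheta\in[0,\pi]$. So along a subsequence, $\rho_N=N^{-1}\sum\delta_{t_j}$ converges weakly to a probability measure
\[
\rho\le2\Lambda_0 .
\]

\emph{Location of the zeros.} Suppose that $\rho([0,c))>0$. Then some interval $J=[s,s+d]\subset[0,1]$ with $s+3d<c$ contains $k\ge\kappa D$ zeros, for a fixed $\kappa>0$. Put
\[
Q_1(z)=Q(z)\prod_{t_j\in J}\frac d{z-t_j}.
\]
At an alternation point in $J$ we have $VQ_1^2\ge1$, while $|Q_1|\le2^{-k}|Q|$ on $[c,1]$. By (P2), $\|Q_1\|_\infty$ is moderate. By (P1) on $[0,c]$,
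\[
\int_0^1(z-c)VQ_1^2\le4^{-k}-D^{-C},
\]
which contradicts (\ref{hyp}). So $\rho$ is carried by $[c,1]$. Then $1\le2\Lambda_0([c,1])$, that is, $c\le1/2$.

\emph{The potential is constant on $[b,1]$.} Let $H(z)=\int\log|z-t|\,d\rho(t)$, which is continuous on $\R$ since $\rho$ has a density in $L^{3/2}$. Let $H_N$ be the potential of $\rho_N$, so that $N^{-1}\log|Q|=H_N-h_N$ for a constant $h_N$.

On $[b,1]$ we have $|Q|\le V^{-1/2}$, so $H_N\le h_N+o(1)$. The integral of $H_N$ over any interval converges to that of $H$. Hence $\max_{[b,1]}H\le\liminf h_N$.

At the alternation points we have $|Q|\ge\|V\|_\infty^{-1/2}$, so $H_N\ge h_N-o(1)$. Each $z$ in the support of $\rho$ is a limit of alternation points $z_N$, and truncating the logarithm shows that $\limsup H_N(z_N)\le H(z)$. Thus $H\ge\max_{[b,1]}H$ on the support of $\rho$. This inequality extends to $\R$, because $H$ is concave on each gap of the support and increases away from its convex hull. So $H$ is constant on $[b,1]$.

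\emph{The factor two.} By (\ref{green}),
\[
\Phi(s)=\int H\,d\Lambda_s=\log\frac{1-s}4+\int\Gamma_s\,d\rho
\]
is constant for $s\in[b,1)$. For $t<s$ we have $\partial_s\Gamma_s(t)=(1-s)^{-1}\sqrt{(1-t)/(s-t)}$. By Tonelli's theorem, for almost every $s\in(c,1)$,
\[
(1-s)\Phi'(s)=-1+\int_c^s\sqrt{\frac{1-t}{s-t}}\,d\rho(t)\le-1+\frac2\pi\int_c^s\frac{dt}{\sqrt{t(s-t)}} .
\]
The arcsine law on $[0,s]$ has median $s/2$, so the right-hand side is negative for $s<2c$. Since $\Phi$ is constant on $[b,1)$, we must have $b\ge2c$.\hfill$\square$

\begin{lemma}\label{l:build}
Let $c_1>0$, and let $J\subset(0,1)$ be an open interval with $\inf J>2c_1$. There are $\epsilon>0$ and, for all large $D$, probability densities $f$ and $\widetilde f$ on $[0,1]$ such that:
\begin{enumerate}
\item[(a)] $f$ is a polynomial of degree at most $(1-\epsilon)D$, $f\ge e^{-CD}$, and $f'$ is divisible by $z^2(1-z)^{a+2}$;
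\item[(b)] $\widetilde f$ vanishes on $[0,c_1]$ and $\int_J\widetilde f\to1$;
\item[(c)] $f$ and $\widetilde f$ have the same moments up to degree $(1+\epsilon)D$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:build}:}
Choose $c_2$ and $b$ with $2c_1<2c_2<b<\inf J$, and let $\chi(s)=\sqrt{c_2}/(\pi s\sqrt{s-c_2})$. From $\int_{c_2}^t\chi(s)(t-s)^{-1/2}ds=t^{-1/2}$ and a direct integration, we obtain
\[
\int_{c_2}^1\Lambda_s\,\chi(s)\,ds=\Lambda_0|_{[c_2,1]},\qquad
\int_{c_2}^b\chi(s)\,ds=\frac2\pi\arctan\sqrt{\frac{b-c_2}{c_2}}>\frac12 .
\]
So $\rho=2\int_{c_2}^b\Lambda_s\chi(s)\,ds$ has mass $1+2\epsilon$ for some $\epsilon>0$, and $\sigma=2\Lambda_0-\rho$ is a positive measure of mass $1-2\epsilon$.

Let $H=2\int_{c_2}^b\Gamma_s\chi(s)\,ds$. This function is continuous and nonnegative, and it vanishes on $[b,1]$. By (\ref{green}), up to additive constants, the potential of $\rho$ is $H$ and the potential of $\sigma$ on $[0,1]$ is $-H$. If $\deg q\le(1+\epsilon)D$, then $\log|q|-DH$ is subharmonic off $[c_2,1]$ and tends to $-\infty$ at infinity. By the maximum principle,
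\begin{equation}\label{maxp}
\max_{[0,1]}|q|e^{-DH}=\max_{[c_2,1]}|q|e^{-DH}.
\end{equation}

Let $t_1,\dots,t_k$ be equally spaced quantiles of $\sigma$, with $k=\lfloor(1-2\epsilon)D/2\rfloor$. For fixed $\eta>0$, uniformly on $[0,1]$,
\[
\frac1D\log\prod_{j=1}^k\big((z-t_j)^2+\eta^2\big)\to\frac12\int\log\big((z-t)^2+\eta^2\big)\,d\sigma(t).
\]
By Dini's theorem, the right-hand side converges uniformly to the potential of $\sigma$ as $\eta\to0$. Letting $\eta$ decrease slowly with $D$ and rescaling, we obtain positive polynomials $F_0$ of degree at most $(1-2\epsilon)D$ with $F_0=e^{-DH+o(D)}$ uniformly on $[0,1]$.

By the Weierstrass theorem, there is a fixed polynomial $\Pi$, positive on $[0,1]$, such that
\[
\max_{[0,c_1]}\Pi<\min_{[c_2,1]}\Pi,\qquad\max_{[0,1]\setminus J}\Pi<\max_{[0,1]}\Pi=1 .
\]
Put $F=F_0\Pi^{\lfloor\kappa D\rfloor}$, with $\kappa=\epsilon/(2\deg\Pi)$. On $[0,1]$ we have $F\ge e^{-CD}$ and $\max F=e^{o(D)}$, and $F$ is exponentially small off $J$. By (\ref{maxp}), there is $\kappa'>0$ such that
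\begin{equation}\label{gain}
\max_{[0,c_1]}|q|F\le e^{-\kappa'D}\max_{[c_2,1]}|q|F\qquad\text{whenever }\deg q\le(1+\epsilon)D .
\end{equation}

Let $r(z)=z^3(1-z)^{a+3}$, and let $f$ be the probability density proportional to $rF+\min_{[0,1]}F$, a function that lies between $rF$ and $2F$. By (P1), the normalizing constant is $e^{o(D)}$. So (a) holds and $\int_Jf\to1$. By (\ref{gain}) and (P1), there are $\eta_D\to0$ such that
\[
\Big|\int_0^{c_1}qf\Big|\le\eta_D\int_{c_1}^1|q|f\qquad\text{whenever }\deg q\le(1+\epsilon)D .
\]
The Hahn--Banach theorem in $L^1([c_1,1],f\,dz)$ gives a function $u$ with $|u|\le\eta_D$ and $\int_0^{c_1}qf=\int_{c_1}^1quf$ for all these $q$. Then $\widetilde f=(1+u)f\1_{(c_1,1]}$ is a probability density that satisfies (b) and (c).\hfill$\square$

\end{document}
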